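\documentclass[12pt,onecolumn,oneside]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\Dc}{D_{\text{c}}}

\begin{document}

\title{A Short Proof of the Consistency of the\\
Plug-in Rate-Distortion Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rate-distortion function of an unknown source can be estimated by that
of the empirical distribution of a sample. Harrison and Kontoyiannis showed
that this ``plug-in'' estimator is strongly consistent under mild conditions,
for stationary and ergodic sources on abstract alphabets, with unbounded
distortion measures and restricted families of coding distributions. We give a
short, self-contained proof of their two main theorems, with no additional
assumptions. The upper bound comes from applying one fixed test channel to the
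data. The lower bound comes from Wald's covering argument and a duality
lemma, which we prove at all distortion levels by tilting a channel until its
rate reaches a prescribed value. No large deviations, convex duality theory
or epigraphical convergence is needed.
\end{abstract}

\section{Introduction}

Consider a sample $X_1,\dotsc,X_n$ from a stationary and ergodic source whose
marginal distribution $P$ is unknown, and let $P_n$ be its empirical
distribution. On a discrete alphabet, the entropy of $P_n$ is a natural and
well-studied estimate of the entropy of $P$; see, e.g., \cite{AK}. Its
counterpart in lossy compression is the {\bf plug-in estimator} $R(P_n,D)$ of
the first-order rate-distortion function $R(P,D)$. The consistency of this
estimator does not follow from continuity, since $R(\cdot,D)$ can be
discontinuous wherever it is finite, even in total variation
\cite[Sec.~III-E]{HK}.

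Harrison and Kontoyiannis \cite{HK} nevertheless established consistency in
great generality. Their main results are an asymptotic upper bound and a
matching lower bound, restated below as Theorems~\ref{t:ub} and~\ref{t:lb}.
The following consequence, also theirs, is typical.

\vskip 1ex
\begin{cor}\label{c:compact}
Let the reproduction alphabet be a compact metric space, and let the
distortion $\rho(x,y)$ be measurable, and continuous in $y$. Then
$R(P_n,D)\to R(P,D)$ with probability 1, at $D=0$ and at each $D>0$ where
$R(P,\cdot)$ is left-continuous.
\end{cor}
\vskip 1ex

Our purpose is to give a simpler proof of the two theorems. The argument of
\cite{HK} has three components, two of which are quoted from a companion paper
of Harrison \cite{Har}. We replace them as follows.

First, the upper bound is deduced in \cite{HK} from a form of the generalized
asymptotic equipartition property, whose proof rests on a variant of the
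G\"artner--Ellis theorem; see \cite[Lemma~11]{Har} and \cite[Sec.~V-F]{HK}.
We dispense with this component. The rate and the distortion of a
{\em fixed} test channel, relative to a fixed codebook distribution, are
linear in the source distribution, so the ergodic theorem applies to them
directly.

Second, the lower bound starts from a dual formula for the rate function.
This is standard at interior distortion levels \cite{DK}, but it is needed at
all of them. Its proof in \cite[Lemmas~6--10]{Har} differentiates an averaged
log-moment generating function, finds the limits of the derivative, analyzes
the Legendre transform, and constructs an optimal channel in each of three
ranges of $D$. Instead, we tilt a channel as far as a given rate allows, and
observe that by Fatou's lemma the result meets both the rate constraint and
the distortion constraint. Nothing is differentiated, and the ranges of $D$
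never have to be identified.

Third, \cite{HK} proves an epigraphical limit inequality, with an exceptional
set that must be made independent of the parameter, the radius of a
neighborhood, and the Lagrange multiplier. We choose one multiplier and one
neighborhood for each parameter {\em before} seeing the data. Countably many
of these neighborhoods cover the parameter space, so only countably many
ergodic averages occur.

Several of the ingredients are old. Reusing a test channel for a nearby source
is familiar from continuity arguments on finite alphabets, cf.\ \cite{CK}.
Tilted channels and their extremal property are classical \cite{Csi,DK}. Our
choice of the tilt is in the spirit of the level-set proofs of minimax
theorems by Jo\'o \cite{Joo} and Komiya \cite{Kom}. The covering argument is
Wald's \cite{Wald}, from maximum likelihood estimation, and its local step,
an infimum over a shrinking ball, is also used in \cite{HK}. That part of the
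proof could be delegated to the general ergodic theorems of \cite{KW,CHS}, but
here it is done directly. Later work on the estimator includes finite-sample
bounds for finite alphabets \cite{PCS} and for sub-Gaussian sources under
squared error \cite{YENM}, and consistency for neural families \cite{LHS}.
We know of no other proof in the generality of \cite{HK}.

Section~\ref{s:results} states the theorems, Section~\ref{s:examples}
illustrates their hypotheses, and Section~\ref{s:further} records two
by-products of the method. The proofs, in Section~\ref{s:proofs}, depend only
on Section~\ref{s:results}.

\section{Main Results}\label{s:results}

The source alphabet $A$ and the reproduction alphabet $\hat A$ are measurable
spaces,\footnote{In \cite{HK} they are Borel spaces, which we do not need.
Our $R$ is denoted $R_1$ there. As in \cite{HK}, a statement holds {\em with
probability 1} (w.p.1) if it holds on some measurable event of probability 1.}
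and the distortion measure $\rho:A\times\hat A\to[0,\infty)$ is jointly
measurable. We write $\mu(f):=\int f\,d\mu$, and $E_Q$ for expectation over
$Y\sim Q$. Logarithms are natural, $0\log0=0\cdot\infty=0$, and
$\inf\emptyset=\infty$. The relative entropy $H(W\|V)$ equals
$W(\log\frac{dW}{dV})$ if $W\ll V$, and $\infty$ otherwise.

\subsection{Rate Functions and Plug-in Estimators}

For a distribution $\mu$ on $A$ and $D\geq0$, let $W(\mu,D)$ be the set of
distributions $W$ on $A\times\hat A$ with first marginal $\mu$ and with
$W(\rho)\leq D$. Given a distribution $Q$ on $\hat A$, or a family
$\{Q_\theta:\theta\in\Theta\}$ of them, define
\[
R(\mu,Q,D):=\inf_{W\in W(\mu,D)}H(W\|\mu\times Q),
\qquad
R^\Theta(\mu,D):=\inf_{\theta\in\Theta}R(\mu,Q_\theta,D).
\]
In the {\bf parametric problem}, $R^\Theta(P,D)$ is estimated by
$R^\Theta(P_n,D)$, where $P_n:=\frac1n\sum_{k=1}^n\delta_{X_k}$. The minimum
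of $H(W\|\mu\times Q)$ over all $Q$ is the mutual information of $W$, attained
at its second marginal. So if the family contains every distribution on
$\hat A$, then $R^\Theta(\mu,D)$ is the usual rate-distortion function
$R(\mu,D)$. This case is the {\bf nonparametric problem}.

\subsection{Consistency}

The upper bound concerns the distortion levels in
\[
\Dc^\Theta(P):=\Big\{D\geq0:
R^\Theta(P,D)=\lim_{\alpha\uparrow1}R^\Theta(P,\alpha D)\Big\}.
\]
This set always contains $0$. Outside it the bound can fail
\cite[Sec.~III-D]{HK}.

\vskip 1ex
\begin{thm}\label{t:ub}
\cite[Theorem~4]{HK} Let $(X_n)$ be a stationary and ergodic source with
marginal $P$. For every family $\{Q_\theta\}$ and every $D\in\Dc^\Theta(P)$,
\[
\limsup_{n\to\infty}R^\Theta(P_n,D)\leq R^\Theta(P,D)\quad\text{w.p.1.}
\]
\end{thm}
\vskip 1ex

For the lower bound, $\Theta$ is a metric space subject to the two conditions
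introduced in \cite{HK}:
\begin{itemize}
\item[A1.] For all $x\in A$ and $s\geq0$, the quantity
$E_{Q_\theta}[e^{-s\rho(x,Y)}]$ is continuous in $\theta$.
\item[A2.] For every $D\geq0$, one can choose parameters $\theta_n$, possibly
random, so that w.p.1 the set $\{\theta_n:n\geq1\}$ has compact closure and
\[
\liminf_{n\to\infty}R(P_n,Q_{\theta_n},D)\leq
\liminf_{n\to\infty}R^\Theta(P_n,D).
\]
\end{itemize}

\vskip 1ex
\begin{thm}\label{t:lb}
\cite[Theorem~5]{HK} Let $(X_n)$ be a stationary and ergodic source with
marginal $P$, let $\Theta$ be separable, and assume A1 and A2. For every
$D\geq0$,
\[
\liminf_{n\to\infty}R^\Theta(P_n,D)\geq R^\Theta(P,D)\quad\text{w.p.1.}
\]
\end{thm}
\vskip 1ex

Both theorems allow $R^\Theta(P,D)=\infty$. Together they give strong
consistency at every $D\in\Dc^\Theta(P)$.

\section{Examples}\label{s:examples}

Sufficient conditions for A1 and A2, covering squared error on $\mathbb{R}^d$
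and Gaussian families among others, can be found in \cite[Secs.~II--III]{HK}.
We give only the simplest application and one counterexample.

\subsection{Nonparametric Consistency: Compact Alphabets}

In the setting of Corollary~\ref{c:compact}, let $\Theta$ consist of all Borel
distributions on $\hat A$, with a metric for weak convergence. This space is
compact, hence separable, and A2 holds for any choice of $\theta_n$ within
$1/n$ of the infimum. Since $e^{-s\rho(x,\cdot)}$ is bounded and continuous,
A1 holds as well. The corollary follows from the two theorems.

\subsection{Failure Without Separability}

Let the $X_n$ be independent and uniform on $A=[0,1]$, and let
$\hat A=[0,1]^{\mathbb N}$ with its product $\sigma$-algebra. Put
$\rho(x,y)=0$ if $x$ is a coordinate of $y$, and $\rho(x,y)=1$ otherwise. Take
$\Theta=\hat A$ with the discrete metric, and $Q_\theta=\delta_\theta$. Then
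A1 is trivial. The constant random sequence $\theta_n=(X_1,X_2,\dotsc)$ shows
that $R^\Theta(P_n,D)=0$ and that A2 holds. But every fixed $y$ has average
distortion $1$ under $P$, so $R^\Theta(P,D)=\infty$ for $D<1$. Thus
separability, which will provide our countable cover, cannot be dropped.

\section{Further Results}\label{s:further}

\subsection{The Probability of Underestimation}

When $\Theta$ is compact the cover is finite, and the same proof gives a rate
of convergence with no moment assumptions on $\rho$.

\vskip 1ex
\begin{cor}\label{c:exp}
Let the source be memoryless, let $\Theta$ be compact, and assume A1. For all
$D\geq0$ and $r<R^\Theta(P,D)$ there are constants $C,c>0$ such that, for each
$n$, we have $R^\Theta(P_n,D)\geq r$ outside an event of probability at most
$Ce^{-cn}$.
\end{cor}

\subsection{Nonstationary Sources}

The proofs of Theorems~\ref{t:ub} and~\ref{t:lb} use only the law of large
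numbers \eqref{e:lln} below. They therefore apply unchanged to any source with
that property, an extension which is argued separately in
\cite[Theorem~10]{HK}. At $D=0$ it matters that \eqref{e:lln} admits functions
taking the value $+\infty$. For instance, let $A=\{0,1\}$, $\hat A=\{0\}$ and
$\rho(x,0)=x$. The sequence $1,0,0,\dotsc$ satisfies \eqref{e:lln} with
$P=\delta_0$ for all finite-valued functions, yet $R(P_n,0)=\infty$ for all
$n$ and $R(P,0)=0$.

\section{Proofs}\label{s:proofs}

By the pointwise ergodic theorem (with truncation if $P(f)=\infty$), each
measurable $f:A\to[0,\infty]$ satisfies
\begin{equation}\label{e:lln}
P_n(f)\to P(f)\quad\text{w.p.1.}
\end{equation}
Otherwise the two theorems require only basic integration theory \cite{Kal}.
This includes Vitali's theorem: on a probability space, a uniformly integrable
sequence that converges pointwise has an integrable limit, and converges to it
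in $L^1$.

\subsection{Test Channels}

Fix a distribution $Q$ on $\hat A$. A {\em $Q$-channel} is a measurable
function $w:A\times\hat A\to[0,\infty)$ with $E_Q[w(x,Y)]=1$ for all $x$. Its
rate and distortion at the letter $x$ are
\[
h_w(x):=E_Q[w(x,Y)\log w(x,Y)],\qquad d_w(x):=E_Q[w(x,Y)\rho(x,Y)].
\]
Since $u\log u\geq-1$, Tonelli's theorem shows that both are measurable, and
$h_w\geq0$ by Jensen's inequality.

For any $\mu$, the distribution $W$ with density $w$ relative to $\mu\times Q$
has first marginal $\mu$, distortion $W(\rho)=\mu(d_w)$, and
$H(W\|\mu\times Q)=\mu(h_w)$. Conversely, every $W\ll\mu\times Q$ with first
marginal $\mu$ arises in this way: a finite version $w$ of its density has
$E_Q[w(x,Y)]=1$ for $\mu$-almost all $x$, and we set $w(x,\cdot)=1$ for the
remaining $x$. Hence
\begin{equation}\label{e:primal}
R(\mu,Q,D)=\inf\{\mu(h_w): w\text{ is a $Q$-channel},\ \mu(d_w)\leq D\}.
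\end{equation}
Note that the set of $Q$-channels does not depend on $\mu$.

\subsection{Proof of Theorem~\ref{t:ub}}

We may assume that $R^\Theta(P,D)<\infty$. Fix a real $r>R^\Theta(P,D)$.
Since $D\in\Dc^\Theta(P)$, some $\alpha\in(0,1)$ has
$R^\Theta(P,\alpha D)<r$. By \eqref{e:primal} there are a $\theta$ and a
$Q_\theta$-channel $w$ with $P(h_w)<r$ and $P(d_w)\leq\alpha D$.
By \eqref{e:lln}, w.p.1,
\[
P_n(h_w)<r\quad\text{and}\quad P_n(d_w)\leq D\qquad\text{for all large }n.
\]
When $D>0$, the second inequality holds because $\alpha D<D$. When $D=0$, it
holds because w.p.1 no $X_k$ falls in the $P$-null set $\{d_w>0\}$; this is
\eqref{e:lln} for $f=\infty\cdot d_w$. Now \eqref{e:primal} with $\mu=P_n$
gives $R^\Theta(P_n,D)<r$ for all large $n$. Let $r$ decrease to
$R^\Theta(P,D)$ along a sequence. \hfill$\blacksquare$

\subsection{Duality}

For $s\geq0$, define
\[
L_s(x):=-\log E_Q[e^{-s\rho(x,Y)}]\in[0,\infty),
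\qquad
w_s(x,y):=e^{L_s(x)-s\rho(x,y)}.
\]
Each $w_s$ is a $Q$-channel, and $w_0\equiv1$. For any $Q$-channel $w$, the
elementary inequality $w\log(w/w_s)\geq w-w_s$ reads
$w\log w+s\rho w\geq L_sw+w-w_s$. Integrating against $Q$ gives
\begin{equation}\label{e:gibbs}
h_w+s\,d_w\geq L_s,\qquad\text{with equality for }w=w_s.
\end{equation}
The next lemma is equivalent to the dual formula of
\cite[Proposition~1]{Har}.

\vskip 1ex
\begin{lem}\label{l:dual}
For all $\mu$, $Q$, $D\geq0$ and $r\in\mathbb{R}$,
\[
R(\mu,Q,D)\leq r\quad\Longleftrightarrow\quad
\mu(L_s)\leq r+sD\ \text{ for all }s\geq0.
\]
\end{lem}
\vskip 1ex

\begin{IEEEproof}
By \eqref{e:primal} and \eqref{e:gibbs} we have
$\mu(L_s)\leq R(\mu,Q,D)+sD$, which gives the forward implication.

For the converse, put $h(s):=\mu(h_{w_s})$ and $d(s):=\mu(d_{w_s})$. By the
equality in \eqref{e:gibbs}, the hypothesis says that
\begin{equation}\label{e:budget}
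h(s)+s\,d(s)\leq r+sD,\qquad s\geq0.
\end{equation}
In particular $h(0)\leq r$, so we can define
\[
t:=\sup\{s\geq0:h(s)\leq r\}\in[0,\infty].
\]
As a function of $s\in[0,\infty)$, the quantity
$1/w_s(x,y)=E_Q[e^{s(\rho(x,y)-\rho(x,Y))}]$ is positive and continuous. It is
also convex, hence eventually monotone. So, whether or not $t$ is finite,
$w_s$ converges pointwise as $s\to t$ to some $v$ with values in $[0,\infty]$.
Let $W$ be the measure with density $v$ relative to $\mu\times Q$. It suffices
to show that $W\in W(\mu,D)$ and $H(W\|\mu\times Q)\leq r$.

{\em Marginal and rate.} Choose $s_k\to t$ with $h(s_k)\leq r$. Since
$u\log u\geq-1$, for every $M>1$ we have
\[
\int_{\{w_{s_k}>M\}}w_{s_k}\,d(\mu\times Q)\leq\frac{r+1}{\log M}.
\]
Thus $(w_{s_k})$ is uniformly integrable and converges to $v$ in
$L^1(\mu\times Q)$, so $W$ is a probability distribution with first marginal
$\mu$. By Fatou's lemma, $H(W\|\mu\times Q)\leq\liminf_kh(s_k)\leq r$.

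{\em Distortion.} If $t<\infty$, every $s>t$ has $h(s)>r$, and hence
$d(s)\leq D$ by \eqref{e:budget}; let $s\downarrow t$. If $t=\infty$, note that
\eqref{e:budget} and $h\geq0$ give $d(s)\leq D+r/s$; let $s\to\infty$. In
either case Fatou's lemma yields $W(\rho)\leq D$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{t:lb}}

Fix $D\geq0$ and a real $r<R^\Theta(P,D)$, and write $L_{s,\theta}$ for the
function $L_s$ associated with $Q_\theta$.

Consider any $\theta\in\Theta$. Since $R(P,Q_\theta,D)>r$,
Lemma~\ref{l:dual} provides an $s=s_\theta\geq0$ with
$P(L_{s,\theta})>r+sD$. Let $B_j$ be the open ball of radius $1/j$ around
$\theta$, and let
\[
f_j(x):=\inf_{\theta'\in B_j}L_{s,\theta'}(x).
\]
By A1, $L_{s,\theta'}(x)$ is continuous in $\theta'$. Therefore
$0\leq f_j\uparrow L_{s,\theta}$, and $f_j$ is measurable because the infimum
can be restricted to a countable dense subset of $B_j$. By monotone
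convergence, $P(f_j)>r+sD$ for some $j$. For this $j$, set $U_\theta:=B_j$ and
$g_\theta:=f_j$. Since $L_{s,\theta'}\geq g_\theta$ for
$\theta'\in U_\theta$, Lemma~\ref{l:dual} with $\mu=P_n$ shows that
\begin{equation}\label{e:local}
P_n(g_\theta)>r+s_\theta D
\quad\Longrightarrow\quad
R(P_n,Q_{\theta'},D)>r\ \text{ for all }\theta'\in U_\theta.
\end{equation}

None of $s_\theta$, $U_\theta$, $g_\theta$ depends on the data. As $\Theta$ is
a separable metric space, countably many of the balls $U_\theta$ cover it.
By \eqref{e:lln}, w.p.1 each of these satisfies the premise of
\eqref{e:local} from some $n$ onward. Fix a realization for which this is so
and for which A2 holds. The closure of $\{\theta_n:n\geq1\}$ is compact, so it
is covered by finitely many balls of the countable cover. Hence
$R(P_n,Q_{\theta_n},D)>r$ for all large $n$, and A2 gives
\[
\liminf_{n\to\infty}R^\Theta(P_n,D)\geq r.
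\]
Let $r$ increase to $R^\Theta(P,D)$ along a sequence. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{c:exp}}

Now finitely many of the balls $U_\theta$ cover $\Theta$, and
$R^\Theta(P_n,D)\geq r$ unless the premise of \eqref{e:local} fails for one of
them. For each of these balls, choose $M>0$ so large that
$\delta:=P(\min\{g_\theta,M\})-r-s_\theta D>0$. If the premise fails, then the
average of the $n$ independent $[0,M]$-valued variables
$\min\{g_\theta(X_k),M\}$ lies at least $\delta$ below its mean. By
Hoeffding's inequality \cite{Hoe}, this has probability at most
$e^{-2n\delta^2/M^2}$. Summing over the cover completes the proof.
\hfill$\blacksquare$

\end{document}
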